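# Variational Autoencoders Abandon PCA Directions (at a Price of √β)

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolínek, Zietlow and Martius explained the alignment of a Variational Autoencoder (VAE) with PCA by showing that its diagonal posterior rewards orthogonal decoder Jacobians. We determine how strong this reward is when the encoder and decoder are unrestricted. For Gaussian data in any dimension, a β-VAE can stay within distance ε of any rotation of the PCA code at an excess loss of about √β/ε nats. The linearized analysis charges a constant.

Our main result is a matching lower bound in the plane. It holds for the exact loss, for all measurable encoders and decoders, and for every smooth non-orthogonal target representation. The two bounds agree up to logarithms. If the posterior widths are O(√β) and √β ≲ ε ≲ β^{1/6}, they agree up to constants.

## 1. Introduction

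The VAE [2] and the β-VAE [3] often learn interpretable latent axes, although their prior has no preferred directions. Rolínek et al. [1] traced this to the diagonal covariance of the encoder. They linearized the decoder at every data point, rotated each Jacobian separately, and proved that the optimal Jacobians have orthogonal columns. For linear decoders, this selects PCA.

One would like to strengthen that result to a statement about representations: a VAE whose latent code is visibly rotated should have a visibly worse loss. This does not follow from [1]. The Jacobians describe the code at the scale of the encoder noise, whereas a latent traversal shows it at a much larger scale.

In this paper, we find out how much of the stronger statement is true. A nonlinear decoder can hide a rotation in a fine zigzag whose pieces all have orthogonal Jacobians. It then pays only for the kinks. We prove that, in the plane, every way of hiding a rotation costs essentially as much.

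The lower bound assumes no linearization, no polarized regime, and no regularity of the networks. All the structure it uses is deduced from the value of the loss.

## 2. Background

### 2.1 Variational Autoencoders

Let the data $x$ have density $\rho$ on $\mathbb R^d$. Let $\gamma$ be the standard Gaussian density on the latent space $\mathbb R^d$. A *VAE* is any triple of measurable maps $\mu,f:\mathbb R^d\to\mathbb R^d$ and $s:\mathbb R^d\to(0,\infty)^d$. Its encoder and loss are
$$q(z|x)=\mathcal N\big(z;\mu(x),\operatorname{diag}s(x)^2\big),\qquad \mathcal L=\mathbb E|x-f(z)|^2+\beta\,\mathbb E\,D_{\rm KL}\big(q(\cdot|x)\,\|\,\gamma\big).$$

Put $\sigma=\sqrt{\beta/2}$, and define the joint densities $q=\rho(x)q(z|x)$ and $p=\gamma(z)\mathcal N(x;f(z),\sigma^2I)$. The *excess loss* is
$$\Delta=D_{\rm KL}(q\|p)=\mathcal L/\beta+\tfrac d2\log(\pi\beta)+\mathbb E\log\rho(x).\tag{1}$$
The second equality holds whenever $\rho$ has finite entropy. Thus $\Delta$ is the negative ELBO in nats, shifted by a constant that does not depend on the VAE.

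### 2.2 PCA and rotated representations

By the *Gaussian setting* we mean
$$\rho=\mathcal N(0,\Sigma),\qquad g(x)=R\Sigma^{-1/2}x,\qquad A=\Sigma^{1/2}R^\top.$$
Here $\Sigma$ is diagonal and positive definite, $R$ is orthogonal, and $R\Sigma R^\top$ is not diagonal. So $g$ is a misaligned rotation of the PCA code, and $A$ is its inverse.

For small $\sigma$, the PCA decoder $(\Sigma-\sigma^2I)^{1/2}z$ with its exact, diagonal posterior has $\Delta=0$. In this setting, $\Delta$ therefore measures suboptimality relative to the global optimum. The linear VAE with $\mu=g$, $f(z)=Az$ and $s_j=\sigma/|Ae_j|$ has
$$\Delta=\log\frac{\prod_j|Ae_j|}{|\det A|}+O(\sigma^2).\tag{2}$$
The first term is positive by Hadamard's inequality. It is the penalty behind [1, Theorem 2].

### 2.3 Related work

Lucas et al. [4] proved that optimal linear VAEs recover the principal directions. Nonlinear versions of the orthogonality mechanism appear in [5, 6, 7]. The closest is due to Reizinger et al. [6], who obtain a penalty of the form (2) as the small-noise limit for a fixed regular decoder. Our constructions show that this limit is not uniform over decoders, and our lower bound gives a uniform replacement. Identifiability from exact orthogonality is studied in [8], and obstructions to orthogonal coordinates in [9]. Kalinin [12] analyzes latent domain walls between discrete prototypes.

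Two further works bear directly on our argument. Shekhovtsov et al. [10] show that exactly tight Gaussian VAEs are linear, and give a stability result for finite state spaces. Lemma 3 below is a local quantitative counterpart. The qualitative flexibility of VAEs at vanishing noise goes back to Dai and Wipf [11]. We claim novelty for the lower bound and the resulting scaling law.

Several ideas come from continuum mechanics and analysis. The zigzag is a twin laminate in the sense of Ball and James [13], and scaling laws for such patterns were developed by Kohn and Müller [14]. Our second construction adapts Lax's permutations of cubes [15]. The equations in the lower bound are those of plastic slip lines [16]. We treat them by compensated compactness [17, 18], following its use for singularly perturbed energies in [19].

## 3. Results

### 3.1 The problem with local orthogonality

We begin with a decoder that passes the local test of [1] and nevertheless has the wrong axes.

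**Proposition 1 (Zigzag decoder).** *In the Gaussian setting with $d=2$, there are constants $C$ and $\Lambda_0\ge e$ such that, for all $0<\sigma\le\varepsilon\le1$, some VAE has the following properties.*

- *(a) The decoder is bi-Lipschitz and piecewise affine, with orthogonal Jacobian columns on every piece.*
- *(b) Everywhere, $|\mu-g|\le\varepsilon$ and $s_j\le\Lambda_0\sigma$.*
- *(c) $\Delta\le C(\sigma/\varepsilon+\varepsilon^2)$.*

> **Orthogonal Jacobians alone do not fix the orientation of the latent space.**

### 3.2 The price of a representation

Any remaining preference for PCA must come from the part of the loss that linearization discards. We measure it as follows.

**Definition 1.** The *price* of a measurable target $g:\mathbb R^d\to\mathbb R^d$ at accuracy $\varepsilon$ is
$$P(\sigma,\varepsilon)=\inf\{\Delta:\ \mathbb E|\mu(x)-g(x)|\le\varepsilon\},$$
where the infimum runs over all VAEs. We write $P_\Lambda$ for the infimum restricted to VAEs with $s_j\le\Lambda\sigma$ everywhere.

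The restriction is a quantitative way of saying that all latent variables are active.

### 3.3 The main result

**Theorem 1 (Lower bound).** *Let $d=2$. Suppose that near some point $\rho$ is positive and $C^1$, $g$ is $C^1$, and $\nabla g_1\cdot\nabla g_2\ne0$. Then there are $c,\varepsilon_0>0$ such that, for all $0<\sigma\le\varepsilon\le\varepsilon_0$ and $\Lambda\ge e$,*
$$P(\sigma,\varepsilon)\ge\frac{c\,\sigma}{\varepsilon\log(e\varepsilon/\sigma)},\qquad P_\Lambda(\sigma,\varepsilon)\ge\frac{c\,\sigma}{\varepsilon\log\Lambda}.$$

If $\nabla g$ is invertible, the hypothesis says that the corresponding decoder has non-orthogonal columns. It holds in the Gaussian setting.

**Theorem 2 (Sharpness).** *In the Gaussian setting, there are $C,\varepsilon_0>0$ such that the following holds for $0<\sigma\le\varepsilon\le\varepsilon_0$.*

- *(a) In every dimension, $P(\sigma,\varepsilon)\le C(\sigma/\varepsilon)\log(1/\sigma)$.*
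- *(b) If $d=2$, $\Lambda\ge\Lambda_0$ is fixed, and $\varepsilon\le\sigma^{1/3}$, then $P_\Lambda(\sigma,\varepsilon)=\Theta(\sigma/\varepsilon)$.*

Together, the theorems locate the optimization accuracy at which orthogonality becomes a property of the representation.

**Corollary 1 (The critical exponent is 1/2).** *Consider Gaussian data and let $\beta\to0$.*

- *(a) If $0<\alpha<1/2$, every rotation of the PCA code is the $L^1(\rho)$ limit of encoder means of VAEs with $\Delta=O(\beta^\alpha)$.*
- *(b) If $\alpha>1/2$ and $d=2$, every $C^1$ limit of encoder means of VAEs with $\Delta=O(\beta^\alpha)$ has orthogonal gradients everywhere. In particular, no misaligned rotation is a limit.*

## 4. Proof outline

This section gives the intuition. Complete proofs are in the Supplementary Material.

### 4.1 Hiding a rotation

Take $\Sigma=\operatorname{diag}(4,1)$ and write $z_\pm=(z_1\pm z_2)/\sqrt2$. The decoder $z\mapsto(2z_+,z_-)$ is misaligned by $45^\circ$, and (2) charges it $\log(5/4)$. Replace it by
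$$f(z)=\big(2z_++2w(z_-),\ z_-\big).$$
The Jacobian columns are proportional to $(2+2w',1)$ and $(2-2w',-1)$. They are orthogonal exactly when $w'=\pm\sqrt3/2$.

A sawtooth $w$ with these slopes and period $\varepsilon$ moves the decoder by only $O(\varepsilon)$. The encoder noise crosses a kink with probability $O(\sigma/\varepsilon)$, and each crossing costs $O(1)$.

### 4.2 Why the cost cannot be avoided

A small loss forces the encoder to be nearly affine and orthogonal at scale $\sigma$, outside a small exceptional set. This is not yet enough. If the orthogonal frame could oscillate smoothly with period $\varepsilon$, the price would be only $(\sigma/\varepsilon)^2$.

Matching the prior rules this out, because it also prescribes the Jacobian determinant. Orthogonality and the determinant together give infinitely many conservation laws. We use them to show that the frame cannot oscillate when $\Delta\ll\sigma/\varepsilon$.

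The encoder might still reach $g$ by moving very fast on thin layers. An exponential integrability estimate excludes this, and is the source of the logarithm in Theorem 1.

## 5. Discussion

The mechanism of [1] survives the removal of all restrictions on the networks, but at fixed accuracy its strength falls from a constant to about $\sqrt\beta$ nats. By Theorem 2(a), no dimension admits a guarantee of larger polynomial order. Alignment observed at a coarser optimization accuracy therefore needs a further explanation, such as smoothness imposed by the architecture or by training.

The lower bound is proved only for two data dimensions and two latent variables. We do not know whether it holds in higher dimensions, or whether its logarithm can be removed. Our results concern the population loss and make no claim that gradient descent finds the zigzag.

---

# Supplementary Material

## A. Proofs

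We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We identify $\mathbb R^2$ with $\mathbb C$, let $\mathbb D$ be the unit disc, and set $\partial=(\partial_1-i\partial_2)/2$ and $\bar\partial=(\partial_1+i\partial_2)/2$. Constants never depend on $\sigma$, $\varepsilon$, $\Lambda$ or the VAE.

### A.1 Proof of Theorem 1

**Proof strategy.** Proposition 2 extracts a smooth, nearly orthogonal map from a VAE with small loss. Proposition 3 shows that such maps cannot approach a non-orthogonal linear map. We deduce the theorem by rescaling and then prove the two propositions.

**Technical lemmas.** We use two published results beyond standard real and complex analysis.

**Lemma 1 (Div–curl lemma and Murat's lemma [17, 20]).** *Let $(A_n,B_n)$ and $(A_n',B_n')$ converge weakly-∗ in $L^\infty(\mathbb D;\mathbb C^2)$ to $(A,B)$ and $(A',B')$. Suppose each of $\bar\partial A_n-\partial B_n$ and $\bar\partial A'_n-\partial B'_n$ is the sum of a sequence bounded in $L^1$ and a sequence tending to zero in $H^{-1}$. Then*
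$$A_n\overline{A_n'}-B_n\overline{B_n'}\ \rightharpoonup\ A\overline{A'}-B\overline{B'}.$$

This is the usual statement applied to the 1-form $A_n\,dz+B_n\,d\bar z$ and the conjugate of its primed counterpart.

Let $\mathcal B$ be the Beurling transform, the $L^2$ isometry with $\bar\partial\mathcal Bw=\partial w$.

**Lemma 2 (Astala, Iwaniec, Prause and Saksman [21]).** *If $|w|\le\mathbf 1_{\mathbb D}$, then*
$$\int_{\mathbb D}(1-|w|)\,e^{|w|}\,|e^{\mathcal Bw}|\le\pi.$$
*In particular, if $|w|\le k\mathbf 1_{\mathbb D}$ with $k<1$, then $\int_{\mathbb D}e^{|\operatorname{Re}\mathcal Bw|}\le2\pi/(1-k)$.*

**Initial considerations.** Fix a closed disc $U$ near which the hypotheses of Theorem 1 hold. Define
$$H(x)=\int\Big(\sqrt{q(z|x)}-\sqrt{p(x,z)/\rho(x)}\Big)^2dz.$$
The squared Hellinger distance is at most the KL divergence, so $\int_UH\le C\Delta$. When $B(x,2\sigma)\subset U$, define the continuous functions
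$$\eta(x)^2=\sigma^2+\int_{|y|\le2}H(x+\sigma y)\,dy,\qquad \operatorname{err}(x)=\int_{|y|\le2}|\mu-g|(x+\sigma y)\,dy.$$
For a map $v$ into $\mathbb R^2$, we write its gradients as complex numbers $Z_j=\partial_1v_j+i\partial_2v_j$.

**Proposition 2 (Regularization).** *There is $\eta_0>0$ such that every VAE admits a smooth map $v:\{\eta<\eta_0\}\to\mathbb R^2$ with*
$$\sigma|\nabla Z_j|\le C\eta|Z_j|,\qquad \overline{Z_1}Z_2=\pm i\rho e^{\zeta},\qquad|\zeta|\le C\eta\le\tfrac18,\tag{3}$$
$$|v_j-\Phi(g_j)|+\sigma|Z_j|\le C(\sigma+\operatorname{err}).\tag{4}$$
*Here $\zeta$ is complex valued. If $s_j\le\Lambda\sigma$ everywhere, then also $|Z_j|\le C\Lambda$.*

In the next statement, all objects except $C$ and $\xi_j$ depend on an index $n$, which we suppress.

**Proposition 3 (Rigidity).** *Let $0<h\le1$, and let $G\subset\mathbb D$ be open, with $\mathbb D\setminus G$ covered by $N$ discs of radius $h$. Let $\rho:\mathbb D\to[1/C,C]$ be $C^1$. Let $v:G\to\mathbb R^2$ be smooth and $\eta\ge0$ measurable, with*
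$$h|\nabla Z_j|\le\eta|Z_j|,\qquad\overline{Z_1}Z_2=\pm i\rho e^\zeta,\qquad|\zeta|\le\min(\eta,\tfrac18).$$
*Put $M=1+\sup_G\big|\log|Z_1|\big|$. Suppose that, for fixed $\xi_1,\xi_2\in\mathbb R^2$, the quantities*
$$\frac1h\int_G\eta^2,\qquad NhM,\qquad\sup|\nabla\log\rho|,\qquad\int_G|v_j-\xi_j\cdot y|\,dy\tag{5}$$
*tend to zero as $n\to\infty$. Then $\xi_1\cdot\xi_2=0$.*

**Proof of Theorem 1.** Let $T=\varepsilon/\sigma\ge1$. Put $\ell=\log(eT)$ for the first bound and $\ell=\log\Lambda$ for the second. If a bound fails, there is a sequence of admissible VAEs with $\varepsilon\to0$ and $\Delta T\ell\to0$.

Choose $K\to\infty$ so slowly that $K\varepsilon\to0$ and $K^2\Delta T\ell\to0$. Set
$$L=K\varepsilon,\qquad h=\sigma/L=1/(KT).$$
The disc $U$ contains at least $cL^{-2}$ disjoint discs of radius $2L$. By Markov's inequality, one of them satisfies
$$\int_{B(x_*,2L)}H\le CL^2\Delta,\qquad\int_{B(x_*,2L)}|\mu-g|\le CL^2\varepsilon.\tag{6}$$
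Along a subsequence, $x_*\to x_\infty\in U$. The vectors $\xi_j=\nabla(\Phi\circ g_j)(x_\infty)$ have $\xi_1\cdot\xi_2\neq0$.

Write $x=x_*+Ly$ with $y\in\mathbb D$. Let $G=\{\eta<\eta_0\}$, and replace $v_j$ by $(v_j-\Phi(g_j(x_*)))/L$. This leaves the values of $Z_j$ unchanged. By (3), the pointwise hypotheses of Proposition 3 hold with $C\eta$ in place of $\eta$. We check the four limits (5) in turn.

1. By (6), $h^{-1}\int_G\eta^2\le C(\sigma L+KT\Delta)\to0$.

2. Take a maximal $h$-separated subset of $\mathbb D\setminus G$, with $N$ points. In the $x$ variable, the discs of radius $2\sigma$ about them have bounded overlap, and each carries $\int H\ge\sigma^2\eta_0^2/2$. Hence $N\le C\Delta/h^2$.

   By (6), $\operatorname{err}\le CL^2\varepsilon/\sigma^2\le C\sigma h^{-3}$. So $|Z_j|\le Ch^{-3}$ by (4), and $|Z_j|\le C\Lambda$ in the restricted case. Since $|Z_1Z_2|\ge c$, both cases give $M\le CK\ell$. Thus $NhM\le CK^2\Delta T\ell\to0$.

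3. We have $|\nabla_y\log\rho|\le CL\to0$.

4. By (4), (6) and the continuity of $\nabla g$, we have $\int_G|v_j-\xi_j\cdot y|\le C/K+o(1)\to0$.

Proposition 3 gives $\xi_1\cdot\xi_2=0$, a contradiction. ∎

**Proof of Proposition 2.** Call $x$ *reliable* if $H(x)\le1/400$. We first describe the encoder at reliable points.

**Lemma 3 (Local linearity).** *There are constants $r\in(0,1]$ and $\eta_0>0$ with the following property. If $\eta=\eta(x_0)<\eta_0$, then there are $m_j\in\mathbb R$, $w_j>0$ and $a_j\in\mathbb R^2$ with*
$$a_i\cdot a_j=\delta_{ij}+O(\eta),\quad w_1w_2\gamma(m)=\sigma^2\rho(x_0)(1+O(\eta)),\quad|m_j|w_j+w_j^2=O(\eta).\tag{7}$$
*Moreover, every reliable $x=x_0+\sigma y$ with $|y|\le r$ satisfies*
$$|\mu_j(x)-m_j-w_j\,a_j\cdot y|\le Cw_j\big(\eta+\sqrt{H(x)}\big),\qquad w_j\le Cs_j(x).\tag{8}$$

*Proof.* Put $F=(f-x_0)/\sigma$ and
$$q_y=q(\cdot\,|x_0+\sigma y),\qquad p_y=\frac{\gamma\,e^{-|y-F|^2/2}}{2\pi\sigma^2\rho(x_0)},\qquad\delta(y)=\|\sqrt{q_y}-\sqrt{p_y}\|_{L^2}.$$
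For $|y|\le2$ we have $\rho(x_0+\sigma y)/\rho(x_0)=1+O(\sigma)$. Hence $\delta\le2\sqrt H+C\sigma$ and $\int_{|y|\le2}\delta^2\le C\eta^2$. The unreliable $y$ occupy area at most $400\eta^2$. For small $\eta_0$, every reliable $y$ has $\delta(y)\le1/5$.

*Step 1: nearby posteriors are comparable.* For $b\in\mathbb R^2$,
$$\int_{|y'|\le1}e^{-|b+y'|^2/2}dy'=e^{-|b|^2/2}\int_{|y'|\le1}e^{-|y'|^2/2}\cosh(b\cdot y')\,dy'\ge c|b|^2e^{-|b|^2/2}.$$
Apply this with $b=y-F(z)$ and integrate in $z$. For $|y|\le1$ we get
$$\|\nabla_y\sqrt{p_y}\|_{L^2}^2\le C\int_{|y'|\le2}(1+\delta(y'))^2dy'\le C_1^2.$$

Set $r=\min(1,1/(20C_1))$ and consider only $|y|\le r$. Any two reliable points then satisfy $\|\sqrt{q_y}-\sqrt{q_{y'}}\|\le1/2$. In terms of their parameters,
$$\prod_j\Big(\frac{2s_js_j'}{s_j^2+s_j'^2}\Big)^{1/2}\exp\Big(-\frac{(\mu_j-\mu_j')^2}{4(s_j^2+s_j'^2)}\Big)\ge\frac78.$$
Each factor is at most one, so $s_j/s_j'$ and $|\mu_j-\mu_j'|/s_j$ are bounded.

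Change latent coordinates by $z_j=m_j+w_jt_j$, where for now $(m,w)$ is the value of $(\mu,s)$ at one reliable point. From here on, densities are taken with respect to $t$. All reliable $q_y$ have bounded means and bounded log-variances.

*Step 2: interpolation.* Let $V=\operatorname{span}\{1,t_1,t_2,t_1^2,t_2^2\}$. For reliable $y$, the polynomial $\Pi_y=\log q_y+|y|^2/2$ lies in $V$ and has bounded coefficients. On the other hand,
$$\log p_y+|y|^2/2=A_0+y\cdot F,\qquad A_0=\Gamma-|F|^2/2,\qquad\Gamma=\log\frac{w_1w_2\gamma(z)}{2\pi\sigma^2\rho(x_0)}\in V.$$

Define $[\psi]^2=\int_{[-1,1]^2}\min(1,|\psi|^2)\,dt$. The quantity $[\psi]$ is subadditive. For polynomials of degree at most four, equivalence of norms gives $\min(1,\|\psi\|)\le C[\psi]$, where $\|\psi\|$ is the coefficient norm.

For reliable $y$, the density $q_y$ is bounded below on the square. Using $(1-e^{-b/2})^2\ge c\min(1,b^2)$ with $b=\log(q_y/p_y)$, we obtain
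$$[\Pi_y-A_0-y\cdot F]\le C\delta(y).\tag{9}$$

Inscribe an equilateral triangle in the circle $|y|=r/2$. By Markov's inequality, within $r/10$ of each vertex there is a reliable point with $\delta\le C\eta$. Let $A+y\cdot B$, with $A\in V$ and $B\in V^2$, interpolate $\Pi_y$ at these three points. Its coefficients are bounded. Solving the three relations (9) gives
$$[A-A_0]+[B-F]\le C\eta.$$
Since $B$ is bounded on the square, also $[\,|B|^2-|F|^2]\le C\eta$. Therefore, coefficientwise in $t$ and for reliable $y$,
$$\Pi_y=A+y\cdot B+O(\eta+\delta(y)),\qquad A+|B|^2/2=\Gamma+O(\eta).\tag{10}$$

*Step 3: comparing coefficients.* The origin lies inside the chosen triangle, so $A$ is a convex combination of three polynomials $\Pi_y$. Its quadratic coefficients are thus negative and bounded away from zero. A bounded shift and rescaling of each $t_j$, which redefines $(m,w)$ and preserves (10), gives
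$$A=\alpha-|t|^2/2,\qquad B=b_0+\sum_j(a_jt_j+c_jt_j^2).$$

Let $\kappa=\max_j|c_j|$. The quartic and cubic terms in the second relation of (10) give
$$\kappa^2=O(\eta),\qquad a_i\cdot c_j=O(\eta)\quad\text{for all }i,j.\tag{11}$$
By the first relation, a reliable $q_y$ has means $a_j\cdot y$ and unit variances, up to $O(\eta+\delta(y)+\kappa)$. Comparing constant terms in $t$ shows that
$$\alpha+\log2\pi+b_0\cdot y+\tfrac12\sum_j(a_j\cdot y)^2-\tfrac12|y|^2=O(\eta+\delta(y)+\kappa).$$

The left side is a polynomial with bounded coefficients, and the unreliable set has area $O(\eta^2)$. So its $L^2$ norm on $|y|\le r$ is $O(\eta+\kappa)$. It follows that
$$\alpha+\log2\pi,\qquad b_0,\qquad\sum_ja_ja_j^\top-I$$
are all $O(\eta+\kappa)$. In particular $a_1,a_2$ are nearly orthonormal, and (11) improves to $\kappa=O(\eta)$.

This proves (8) and the first part of (7). Finally, (10) now reads $\Gamma=-\log2\pi+O(\eta)$. Its constant, linear and quadratic coefficients give the rest of (7). ∎

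We return to Proposition 2. Fix a smooth even probability density $k$ supported in $|y|\le r/2$. Average the encoder over reliable points:
$$\tilde\mu(x)=\frac{\int k(y)\,(\mathbf 1_{\rm rel}\,\mu)(x+\sigma y)\,dy}{\int k(y)\,\mathbf 1_{\rm rel}(x+\sigma y)\,dy},\qquad v_j=\Phi(\tilde\mu_j).$$

Let $\eta=\eta(x_0)<\eta_0$. In the variable $(x-x_0)/\sigma$, the denominator is $1+O(\eta^2)$ in $C^2$ near zero. By (8), $\tilde\mu$ is smooth there, and
$$\tilde\mu_j(x_0+\sigma y)=m_j+w_j\big(a_j\cdot y+O(\eta)\big),$$
where the error is bounded in $C^2$. Using the last part of (7), we find at $x_0$ that
$$\nabla v_j=\frac{\varphi(m_j)w_j}{\sigma}\big(a_j+O(\eta)\big),$$
$$\nabla^2v_j=\varphi(\tilde\mu_j)\big(\nabla^2\tilde\mu_j-\tilde\mu_j\nabla\tilde\mu_j\nabla\tilde\mu_j^\top\big)=O\Big(\frac{\eta\,\varphi(m_j)w_j}{\sigma^2}\Big).$$
Together with (7), these give (3) after decreasing $\eta_0$. The bound $w_j\le Cs_j$ gives the claim about $\Lambda$.

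For (4), subtract the constant $g(x_0)$ from $\mu$ in the definition of $\tilde\mu$. Both $|\tilde\mu(x_0)-g(x_0)|$ and $\sigma|\nabla\tilde\mu(x_0)|$ are then at most
$$C\int_{|y|\le2}|\mu(x_0+\sigma y)-g(x_0)|\,dy\le C(\sigma+\operatorname{err}(x_0)).\qquad∎$$

**Proof of Proposition 3.** We pass to subsequences freely. Let $\chi:\mathbb D\to[0,1]$ be $1/h$-Lipschitz, equal to zero within $2h$ of the $N$ centers, and equal to one at distance at least $3h$ from all of them. Products with $\chi$ are extended by zero outside $G$. By (5),
$$\chi\to1\text{ in }L^1,\qquad M\int|\nabla\chi|\to0,\qquad\int_G|\zeta|^2\to0.$$
The function $\nu=\eta^2/h+|\nabla\log\rho|$ tends to zero in $L^1(G)$.

*Step 1: the equation.* Write $Z_1=e^{u+i\theta}$ and $S=e^{2i\theta}$. The angle is defined only locally, but we use only $\nabla\theta$ and integer powers of $e^{i\theta}$. We have $Z_2=\pm i\rho e^{\zeta-u+i\theta}$, with a locally constant sign, and
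$$|\nabla u|+|\nabla\theta|\le C\eta/h,\qquad|\nabla\zeta|\le C\eta/h+|\nabla\log\rho|.$$

Put $X=e^{i\theta}\partial u$ and $Y=e^{i\theta}\partial\theta$. Since each $Z_j$ is a gradient, $\partial Z_j$ is real. For $j=1$ and $j=2$, respectively, this gives
$$\operatorname{Im}(X+iY)=0,\qquad\operatorname{Re}\big(-X+iY+e^{i\theta}\partial\zeta\big)=O(\nu).$$
Hence $\mathcal R=\overline X-iY$ is real and satisfies
$$\mathcal R=\operatorname{Re}(e^{i\theta}\partial\zeta)+O(\nu).\tag{12}$$

*Step 2: the frame converges strongly.* For an integer $k\ge2$ and either sign, define
$$\omega=\pm\sqrt{k^2-1},\qquad b=\frac\omega{k+1},\qquad E=e^{i(k\theta+\omega u)}.$$
Using $b\omega=k-1$, we compute
$$\begin{aligned}\bar\partial(Ee^{-i\theta})-\partial(ibEe^{i\theta})&=iE\big[(k-1)\overline Y+\omega\overline X-i\omega Y-i(k-1)X\big]\\&=(k-1+i\omega)\,E\,\mathcal R.\end{aligned}\tag{13}$$

Let $A_n=\chi Ee^{-i\theta}$ and $B_n=ib\chi Ee^{i\theta}$. Insert (12) into (13) and use
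$$\chi Ee^{i\theta}\partial\zeta=\partial(\chi Ee^{i\theta}\zeta)+O_k(\chi\nu+|\nabla\chi|),$$
together with the analogous identity for $\bar\partial\bar\zeta$. This writes $\bar\partial A_n-\partial B_n$ as a null sequence in $H^{-1}$ plus a null sequence in $L^1$. By a diagonal argument, the pairs for all $k$ and both signs converge weakly-∗. Lemma 1 applies to any two of them.

Applied to a pair and itself, it gives $|A|^2-|B|^2=1-b^2$. Applied to two pairs, it shows that $W_n=\chi^2E\overline{E'}$ has a weak limit $W$ with
$$(1-bb')W=A\overline{A'}-B\overline{B'}.$$
Now use the identity
$$|A\overline{A'}-B\overline{B'}|^2=(|A|^2-|B|^2)(|A'|^2-|B'|^2)+|AB'-A'B|^2.$$
It yields $|W|^2\ge(1-b^2)(1-b'^2)/(1-bb')^2$. Since $|W_n|\to1$ in $L^2$,
$$\lim_n\|W_n-W\|_{L^2}^2=\int_{\mathbb D}(1-|W|^2)\le\pi\Big(\frac{b-b'}{1-bb'}\Big)^2.$$

Take the indices $k+1$ and $k$, with the same sign. The value of $b$ at index $k$ is $\pm\tanh(\frac12\operatorname{arcosh}k)$. The last fraction therefore has absolute value
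$$\tanh\tfrac12\big(\operatorname{arcosh}(k+1)-\operatorname{arcosh}k\big)\le1/k.$$

The two signs give two sequences $W_n^\pm$. In their product $u$ cancels, leaving $W_n^+W_n^-=\chi^4S$. Thus
$$\limsup_n\|\chi^4S-W^+W^-\|_{L^2}\le2\sqrt\pi/k\qquad\text{for every }k.$$
So $\chi^4S$ is a Cauchy sequence in $L^2$. Its limit $S_\infty$ has modulus one.

*Step 3: the gradients do not concentrate.* We have $e^{i\theta}\mathcal R=\bar\partial u-\frac12\partial S$. Multiplying (12) by $\chi e^{i\theta}$ therefore gives, in $\mathbb D$,
$$\bar\partial\big(\chi(u-\bar\zeta/2)\big)=\tfrac12\partial w+r,\qquad w=\chi S(1+\zeta),\qquad|r|\le C(\chi\nu+M|\nabla\chi|).$$
Extend $w$ and $r$ by zero outside $\mathbb D$. Then $|w|\le9/8$ and $\|r\|_{L^1}\to0$.

Let $\mathcal Cr=(\pi y)^{-1}*r$ be the Cauchy transform. By Weyl's lemma,
$$\Psi=\chi(u-\bar\zeta/2)-\tfrac12\mathcal Bw-\mathcal Cr$$
is holomorphic in $\mathbb D$. Because $u$ is real, $\operatorname{Im}\Psi$ is bounded in $L^1(\mathbb D)$. Put $c_n=\operatorname{Re}\Psi(0)$ and $Q=[-\frac12,\frac12]^2$. Interior estimates bound $|\Psi-c_n|$ on $Q$. Hence, almost everywhere on $Q\cap\{\chi=1\}$,
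$$|u-c_n|\le C+\tfrac12|\operatorname{Re}\mathcal Bw|+|\mathcal Cr|.\tag{14}$$

Lemma 2, applied to $\frac34w$, bounds $\exp(\frac12|\operatorname{Re}\mathcal Bw|)$ in $L^{3/2}(\mathbb D)$.

For the last term in (14), we use a maximal function argument in the manner of Hedberg [22]. Choose positive $\kappa\to0$ with $\|r\|_{L^1}\le\kappa^2$, and let
$$\Omega=\Big\{y\in Q:\ \chi(y)=1,\ \ \int_{B(y,t)}|r|\le\kappa t\ \text{ for all }t>0\Big\}.$$
By Vitali's covering lemma, $Q\setminus\Omega$ is covered by discs whose radii sum to at most $3Nh+5\kappa\to0$.

Let $r^*$ be the Hardy–Littlewood maximal function of $r$. Splitting the Cauchy integral into dyadic annuli gives, on $\Omega$,
$$|\mathcal Cr|\le C\sum_{j\ge-1}\min(\kappa,2^{-j}r^*)\le C\kappa\log(2+r^*/\kappa).$$
The weak type inequality gives $|\{r^*>\kappa t\}|\le C\kappa/t$. So $\exp|\mathcal Cr|$ is bounded in $L^6(\Omega)$ for large $n$. By (14) and Hölder's inequality,
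$$e^{|u-c_n|}\ \text{ is bounded in }L^{6/5}(\Omega).\tag{15}$$

*Step 4: passing to the limit.* Let $T_1$ be the union of the full horizontal segments of $Q$ contained in $\Omega$. Define $T_2$ in the same way with vertical segments. The covering above shows that $|Q\setminus T_i|\to0$.

For a smooth $\psi$ supported in the interior of $Q$, integration by parts along these segments and (5) give
$$\int_{T_i}\psi\,\partial_iv_j=-\int_{T_i}v_j\,\partial_i\psi\ \longrightarrow\ (\xi_j)_i\int_Q\psi.\tag{16}$$

Recall that $|Z_1|=e^u$ and $|Z_2|\le Ce^{-u}$. If $c_n\to-\infty$, then (15) and (16) give $\xi_1=0$. If $c_n\to+\infty$, they give $\xi_2=0$. In both cases we are done, so we may assume that $c_n$ is bounded.

With $T=T_1\cap T_2$, (15) and (16) now show that $\mathbf 1_TZ_j\rightharpoonup\xi_j$ in $L^{6/5}(Q)$. On $G$ we have the exact relations
$$Z_1=S\,\overline{Z_1},\qquad Z_2=-Se^{\zeta-\bar\zeta}\,\overline{Z_2}.$$
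By Step 2, both $\mathbf 1_TS$ and $\mathbf 1_TSe^{\zeta-\bar\zeta}$ converge strongly to $S_\infty$ in $L^6(Q)$. Therefore
$$\xi_1=S_\infty\overline{\xi_1},\qquad\xi_2=-S_\infty\overline{\xi_2}.$$
Since $|S_\infty|=1$, the number $\overline{\xi_1}\xi_2$ is purely imaginary. Its real part is $\xi_1\cdot\xi_2$. ∎

### A.2 The constructions

In both constructions, $\mu$ is injective and piecewise smooth, and $\prod_js_j=\sigma^d|\det\nabla\mu|$ almost everywhere. A change of variables in (1) then gives
$$\Delta=D_{\rm KL}\big(\operatorname{law}(\mu)\,\|\,\gamma\big)+\tfrac12\mathbb E|s|^2+\Big(\frac{\mathbb E|x-f(z)|^2}{2\sigma^2}-\frac d2\Big).\tag{17}$$
We write $z_j=\mu_j+s_jt_j$, where $t$ is standard normal and independent of $x$.

**Proof of Proposition 1.** Choose unit vectors $n\perp a$ with $n_1n_2(A^\top A)_{12}<0$. The matrix $J(\alpha)=A(I+\alpha\,an^\top)$ has determinant $\det A$. The inner product of its columns is quadratic in $\alpha$, with constant term $(A^\top A)_{12}$ and leading coefficient $n_1n_2|Aa|^2$. It therefore has roots $\alpha_-<0<\alpha_+$.

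Let $w$ be a continuous periodic sawtooth with slopes $\alpha_\pm$ and period $c\varepsilon$, where $c\le1$ is small enough that $|w|\le\varepsilon$. Define
$$f(z)=A\big(z+w(n\cdot z)a\big),\qquad\mu=f^{-1}=g-w(n\cdot g)a,\qquad s_j=\frac{\sigma}{|\partial_jf(\mu)|}.$$
At a kink, use the Jacobian of either adjacent piece. Parts (a) and (b) follow immediately.

For (c), we estimate the three terms of (17). The map $g\mapsto\mu$ preserves area, and hence entropy. Since $a\cdot g$ and $n\cdot g$ are independent standard normals, the first term is
$$\tfrac12(\mathbb E|\mu|^2-2)=\tfrac12\mathbb E\,w(n\cdot g)^2\le\varepsilon^2/2.$$
The second term is $O(\sigma^2)$.

If no kink separates $z$ from $\mu$, orthogonality gives $|f(z)-x|=\sigma|t|$. In every case, $|f(z)-x|\le C\sigma|t|$. A crossing requires $n\cdot g$ to lie within $C\sigma|t|$ of a kink. Given $t$, this has probability at most $C\sigma|t|/\varepsilon$. So the third term is at most $C\sigma/\varepsilon$. ∎

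**Proof of Theorem 2(a).** We cut the PCA code into cells and rearrange them. Put
$$\ell=\log(1/\sigma),\qquad N=\lceil C_1\sqrt\ell/\varepsilon\rceil,\qquad M=4\sqrt\ell+1,\qquad\tau=C_2\sigma M,$$
where $C_1,C_2$ are large and $\varepsilon_0$ is then taken small. If $N\tau>1/4$, then $\sigma\ell/\varepsilon\ge c$ and (2) suffices. So assume $N\tau\le1/4$.

*Matching the cells.* Let $\xi=\Sigma^{-1/2}x$. Divide each axis into intervals $I_0,\dots,I_{N-1}$ of Gaussian mass $1/N$. Let $Q(\xi)$ be the product cell containing $\xi$, and let $c_Q$ be the Gaussian centroid of $Q$. The bounded intervals have total length $O(\sqrt{\log N})$, and the two tails have bounded conditional variance. Hence
$$e_N:=\mathbb E|\xi-c_{Q(\xi)}|\le C\sqrt{\log N}/N.$$

The matrix $N^d\Pr(\xi\in Q,\ R\xi\in Q')$ is doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices. Some permutation $\pi$ of the cells therefore satisfies
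$$\mathbb E|Rc_{Q(\xi)}-c_{\pi Q(\xi)}|\le\mathbb E|Rc_{Q(\xi)}-c_{Q(R\xi)}|\le2e_N.$$

*The VAE.* Suppose the $k$-th sides of $Q$ and $\pi Q$ are $I_i$ and $I_j$. For $\xi\in Q$, define
$$\Phi(\mu_k)=\frac jN+\tau+(1-2N\tau)\Big(\Phi(\xi_k)-\frac iN\Big),\qquad s_k=\sigma\frac{\partial\mu_k}{\partial x_k}.\tag{18}$$
To decode $z\in\pi Q$, project $\Phi(z_k)$ onto $[j/N+\tau,(j+1)/N-\tau]$, invert (18), and truncate the result to $[-M,M]$. Call it $\xi_k'$, and set $f(z)=\Sigma^{1/2}\xi'$.

On its support, the law of $\mu$ has density $(1-2N\tau)^{-d}\gamma\le2^d\gamma$. Consequently $\mathbb E|\mu-g|\le(2^d+3)e_N\le\varepsilon$. The first term of (17) is $O(N\tau)=O(\sigma\ell/\varepsilon)$.

*The posterior widths.* Let $m_k=\min(\Phi(\mu_k),1-\Phi(\mu_k))\ge\tau$. By (18), $s_k\varphi(\mu_k)\le C\sigma$. The Gaussian tail bound $\varphi(\mu_k)\ge c(1+|\mu_k|)m_k$ then gives
$$\delta_k:=(1+|\mu_k|)s_k\le C\sigma/m_k.$$
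Thus $\delta_kM\le1$ for large $C_2$. Since $\Phi(\mu_k)$ has density at most $2$, we also have $\mathbb E\delta_k\le C\sigma\log(1/\tau)\le C\sigma\ell$. As $s_k^2\le\delta_k$, this bounds the second term of (17).

*The reconstruction.* Outside an event of probability $O(\sigma^8)$, all $|\xi_k|$ and $|t_k|$ are at most $M$. By Cauchy–Schwarz, the exceptional event contributes $O(M^2\sigma^4)$ to $\mathbb E|x-f(z)|^2$.

Off that event, $\varphi\le e^{\delta_k|t_k|}\varphi(\mu_k)$ between $\mu_k$ and $z_k$. With $b_k=e^{\delta_k|t_k|}\sigma|t_k|/\sqrt{\Sigma_{kk}}$, this gives
$$|\Phi(z_k)-\Phi(\mu_k)|\le(1-2N\tau)\varphi(\xi_k)\,b_k<\tau.$$
So $z$ stays in $\pi Q$. Projection and truncation only reduce the error, and therefore $|\Phi(\xi_k')-\Phi(\xi_k)|\le\varphi(\xi_k)b_k$.

On $[-M,M]$ we have $|(\log\varphi)'|\le M$, so $1-e^{-M|\xi_k'-\xi_k|}\le Mb_k$. Since $Mb_k\le1/2$, it follows that $|\xi_k'-\xi_k|\le b_k(1+Mb_k)$. Hence
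$$|f_k(z)-x_k|^2\le\sigma^2t_k^2\big(1+C(\delta_k+\sigma M)|t_k|\big).$$
Taking expectations bounds the third term of (17) by $C\sigma\ell$. ∎

### A.3 Other proofs

*Proof of Theorem 2(b).* If $\varepsilon\le\sigma^{1/3}$, then $\varepsilon^2\le\sigma/\varepsilon$, and Proposition 1 gives the upper bound. The gradients of $g$ have the non-diagonal Gram matrix $R\Sigma^{-1}R^\top$, so Theorem 1 gives the lower bound. ∎

*Proof of Corollary 1.* For (a), apply Theorem 2(a) with $\varepsilon=\sigma^{1/2-\alpha}$. If $R\Sigma R^\top$ is diagonal, (2) already suffices.

For (b), suppose a $C^1$ limit has non-orthogonal gradients somewhere. Theorem 1 with $\varepsilon=\varepsilon_0$ eventually gives $\Delta\ge c\sigma/\log(1/\sigma)$. This contradicts $\Delta=O(\sigma^{2\alpha})$. ∎

## References

1. M. Rolínek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). CVPR 2019.
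2. D. Kingma, M. Welling. Auto-encoding variational Bayes. ICLR 2014.
3. I. Higgins et al. β-VAE: Learning basic visual concepts with a constrained variational framework. ICLR 2017.
4. J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. NeurIPS 2019.
5. A. Kumar, B. Poole. On implicit regularization in β-VAEs. ICML 2020.
6. P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. NeurIPS 2022.
7. C. Allen. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.
8. M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385.
9. P. Sorrenson, L. Lührs, H. Olischläger, U. Köthe. Beyond diagonal covariance: Flexible posterior VAEs via free-form injective flows. arXiv:2506.01522.
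10. A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. ICLR 2022.
11. B. Dai, D. Wipf. Diagnosing and enhancing VAE models. ICLR 2019.
12. S. V. Kalinin. The structure of variational autoencoder latent spaces and its consequences for representation and optimization. arXiv:2611.19972.
13. J. Ball, R. James. Fine phase mixtures as minimizers of energy. Arch. Rational Mech. Anal. 100, 1987.
14. R. Kohn, S. Müller. Surface energy and microstructure in coherent phase transitions. Comm. Pure Appl. Math. 47, 1994.
15. P. Lax. Approximation of measure preserving transformations. Comm. Pure Appl. Math. 24, 1971.
16. R. Hill. *The Mathematical Theory of Plasticity.* Oxford, 1950.
17. L. Tartar. Compensated compactness and applications to partial differential equations. Heriot-Watt Symposium IV, 1979.
18. R. DiPerna. Convergence of approximate solutions to conservation laws. Arch. Rational Mech. Anal. 82, 1983.
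19. A. DeSimone, R. Kohn, S. Müller, F. Otto. A compactness result in the gradient theory of phase transitions. Proc. Roy. Soc. Edinburgh A 131, 2001.
20. L. C. Evans. *Weak Convergence Methods for Nonlinear Partial Differential Equations.* AMS, 1990.
21. K. Astala, T. Iwaniec, I. Prause, E. Saksman. Burkholder integrals, Morrey's problem and quasiconformal mappings. J. Amer. Math. Soc. 25, 2012.
22. L. Hedberg. On certain convolution inequalities. Proc. Amer. Math. Soc. 36, 1972.
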